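# How Many Writes Keep a Multi-Tiered Cache Nearly Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-tiered cache earns the most when its most valuable objects sit in its fastest tiers. Keeping this order as demand changes takes writes, which cost energy and wear out devices. We ask how many writes are needed to stay within a factor 1−ε of the best placement at all times. We consider one node with at most J tiers and objects of equal size. A cached object earns its score times the readout rate of its tier, and each event changes one score.

We determine the answer up to absolute constants, in the worst case over such caches. If scores change arbitrarily and any object can be fetched, it is min{J, ε^(−1/2) log(1/ε)} writes per event, whether the budget applies to each event or to the average. If scores only rise and an uncached object is available only at its own events, the answer is the same for a per-event budget, but falls to min{J, ε^(−1/2)} for an average budget. Our policies are deterministic and online. The lower bounds hold for randomized policies that know the future.

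## 1 Introduction

In-network caches increasingly combine memory and storage devices of different speeds. Mutlu and Yeh [11] model such a cache as a set of tiers, each with a readout rate and with costs for admissions and evictions. Their caching subproblem credits an object with the product of its demand and the rate of its tier. Apart from the costs, the best placement is the sorted one. One change in demand can then push an object across every tier boundary.

Their two policies respond differently. In the virtual control plane, an assignment problem is solved in every time slot, with a weighted penalty that discourages moves. In the data plane, a greedy rule places each arriving object and then each object it displaces. They note that an object can get stuck in a slow tier, and suggest performing a limited number of useful migrations. This raises a quantitative question: *how many writes per change in demand does a given accuracy require?*

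A natural guess is about 1/ε, since one can round scores to powers of 1+ε and move one object per rounded value. For matching in general bipartite graphs, order 1/ε moves per arrival are necessary for deterministic algorithms [13]. We show that a cache needs only about the square root of this number. Exchanging two objects loses a rate difference times a score difference, so each difference can be of relative size √ε. The main difficulty is to make the bound independent of the cache size and of the ranges of rates and scores.

Our contributions, all for a single node with equal-size objects, are the following.

- For arbitrary score changes with unrestricted fetching, we give a policy that makes O(ε^(−1/2) log(1/ε)) writes at every event.
- For rising scores without such fetching, we give one policy with the same bound and another that averages O(ε^(−1/2)) writes per event. The latter uses only the order of the rates.
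- We prove matching lower bounds for every J and ε. In particular, when J is below these thresholds, exact sorting is within a constant factor of the best possible worst-case cost.

## 2 Related Work

The model of [11] extends the VIP framework [14]. Static placement across memory banks is studied in [7], and paging with restrictions on the slots that may serve a request in [4]. Neither concerns the number of moves needed to track an optimal placement.

The closest work is by Charikar, Henzinger and Nguyễn [3], on online matching with product weights and free disposal. In our terms, objects arrive with fixed scores and never migrate. They achieve ratio 0.5664 and prove that no randomized algorithm exceeds 0.8. Farhadi and Hajiaghayi [6] achieve 0.6 for general weights. Ratios near one therefore require migration, and we determine how much.

Reassignments have mainly been studied in general graphs. For unweighted bipartite matching with k reassignments per arrival, where matched vertices must stay matched, Shin et al. [13] prove that the best deterministic ratio is 1−2/(k+2). An exact maximum matching can be maintained with O(log² n) amortized reassignments [2]. For weighted graphs, Bernstein et al. [1] give a weight reduction with overhead polynomial in 1/ε, together with a low-recourse transformation. We know of no earlier bound for product weights that is o(1/ε) and independent of the instance size.

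Several of our ingredients have precedents. Lemma 1 is a form of the familiar fact that a concave function can be approximated with O(ε^(−1/2)) linear pieces per scale [10, 12]. Maintaining a rounded sorted list with one move per class appears in [5]. Charging discarded light items to heavy ones is standard in dynamic matching [9]. The merging of buckets in Algorithm 3 resembles that in quantile summaries [8].

## 3 System Model

A node has tiers $j=1,\dots,J$ with capacities $L_j$ and readout rates $r_1\ge\dots\ge r_J>0$. An object occupies at most one tier. Put $m_j=L_1+\dots+L_j$ and $M=m_J$. Number the $M$ cache *slots* from fastest to slowest, and let $\rho_i$ be the rate of slot $i$.

Each object $k$ in an unbounded catalog has a score $V^k\ge0$. Initially all scores are zero and the cache is empty. An *event* changes one score, after which the policy chooses a placement. A *write* occurs when an object enters a tier, by admission or migration. For fixed positive admission costs, the total penalty of [11] is within constant factors of the total number of writes.

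The *benefit* of a placement is $B=\sum_{k,j}r_jV^ks^k_j$, where $s^k_j$ indicates that $k$ is in tier $j$. This is the caching objective of [11] without its penalty terms. Let $\theta_1\ge\theta_2\ge\cdots$ be the sorted scores, let $T_m=\theta_1+\dots+\theta_m$, and let $P_m$ be the total score in the first $m$ slots. With $\Delta_j=r_j-r_{j+1}$ and $r_{J+1}=0$, the benefit and its maximum are

$$B=\sum_j\Delta_jP_{m_j},\qquad \mathrm{OPT}=\sum_j\Delta_jT_{m_j}.\tag{1}$$

A policy is *ε-optimal* if $\mathbb E B(t)\ge(1-\varepsilon)\mathrm{OPT}(t)$ after every event $t$ of every fixed sequence. Its *peak cost* is the supremum of the expected number of writes at one event. Its *average cost* is the supremum, over finite sequences, of the expected number of writes divided by the number of events.

We name our two settings after the planes of [11].

- **Control plane.** Scores change arbitrarily, and any object may be written. A time slot in which several VIP counts change counts as several events.
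- **Data plane.** Each event raises a score. Only the object of that event and objects already cached may be written.

The second setting covers request counts, as used by LFU. It also covers exponentially decayed counts, because a common decay factor cancels from $B/\mathrm{OPT}$. It does not cover sliding-window scores.

Some restriction on decreases is necessary in the data plane. With one slot, raise $N$ scores to one and then reset all but a uniformly random one to zero. The survivor is cached with probability at most $1/N$.

Logarithms are to base two. Our main result is the following.

**Theorem 1 (Write Complexity).** *Let $J\ge1$ and $0<\varepsilon\le1/2$. In the worst case over caches with at most $J$ tiers, the least cost of an ε-optimal policy is, up to absolute constant factors:*

| | Peak cost | Average cost |
|---|---|---|
| Control plane | $\min\{J,\ \varepsilon^{-1/2}\log(1/\varepsilon)\}$ | $\min\{J,\ \varepsilon^{-1/2}\log(1/\varepsilon)\}$ |
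| Data plane | $\min\{J,\ \varepsilon^{-1/2}\log(1/\varepsilon)\}$ | $\min\{J,\ \varepsilon^{-1/2}\}$ |

*Deterministic online policies attain all four bounds.*

Section 6 derives this from Theorems 2–5. Our algorithms use the parameters

$$\eta=\varepsilon/6,\qquad \beta=(1-\eta)^{-1},\qquad z=\lceil\eta^{-1/2}\rceil,\qquad K=\lceil8\eta^{-4}\rceil .$$

The *rounded score* of an object with positive score is the largest integer power of $\beta$ not exceeding that score. The sum $\tilde T_m$ of the $m$ largest rounded scores satisfies $\tilde T_m\ge(1-\eta)T_m$. We also use

$$\sum_{d\ge0}\beta^{-d/2}\le2/\eta.\tag{2}$$

In upper bounds we count every move between slots as a write, which can only overestimate the cost.

## 4 Control Plane

We first group the slots into blocks within which order hardly matters. We then arrange that each event affects few blocks.

### 4.1 Blocks

Let *range* $\ell$ consist of the slots $i$ with $2^\ell\le i<2^{\ell+1}$. Two slots of this range belong to the same *block* if they agree in both

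$$\lfloor z(i-2^\ell)/2^\ell\rfloor\qquad\text{and}\qquad\lceil z\rho_i/\rho_{2^\ell}\rceil .$$

Both quantities are monotone in $i$ and take at most $z$ values. Hence blocks are intervals, and each range has at most $2z$ of them.

**Lemma 1.** *If $x_1\ge\dots\ge x_M\ge0$ and the permutation $\pi$ maps each block to itself, then $\sum_i\rho_{\pi(i)}x_i\ge(1-\eta)\sum_i\rho_ix_i$.*

*Proof.* By linearity, assume that $x$ is the indicator of $\{1,\dots,m\}$. Let $m$ lie in the block $[a,b]$ of range $\ell$. Only this block can contribute a loss, and there is none if $m=b$. Otherwise the loss is at most

$$(b-a)(\rho_a-\rho_b)\le 2^\ell\rho_{2^\ell}/z^2\le\eta(\rho_1+\dots+\rho_m).\qquad\square$$

### 4.2 Caching Algorithm

Keeping the blocks sorted gives $O(z\log 2M)$ writes per event. To remove the dependence on $M$, we let each range ignore a few objects of every rounded score. Changes in a small class are then invisible to deep ranges.

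**Algorithm 1 (Trimmed Classes).** Let $n_c$ be the number of objects with rounded score $\beta^c$.

1. For each range $\ell$, put $\tau_\ell=\lfloor2^\ell/K\rfloor$. Let $Y_\ell$ be the nonincreasing list with $(n_c-\tau_\ell)^+$ copies of $\beta^c$ for every $c$, followed by zeros.
2. The *target* $y_i$ of slot $i$ in range $\ell$ is the $i$-th entry of $Y_\ell$.
3. After each event, make the rounded scores in each block equal, as a multiset, to the positive targets of that block. To do so, remove the event's object if its rounded score changed, remove any surplus objects, and fill the deficits with unplaced objects.

**Theorem 2 (Control Plane Bound).** *In the control plane, Algorithm 1 is well defined and ε-optimal. It makes at most $1+4z(1+\log 3K)=O(\varepsilon^{-1/2}\log(1/\varepsilon))$ writes per event.*

The proof is in Appendix A.

## 5 Data Plane

Algorithm 1 may fetch an object that it discarded earlier, which the data plane forbids.

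The greedy data plane rule of [11] is not ε-optimal for small ε, even with zero penalty weight. Take two tiers of capacity $L$ with rates 2 and 1. Present $L$ objects of score 1, followed by $L$ objects of score $2-\delta$. The first group fills the fast tier. Each later object gains $2-2\delta$ there and $2-\delta$ in the slow tier, so it goes to the slow tier. The resulting ratio is $(4-\delta)/(5-2\delta)$, which tends to $4/5$ as $\delta\to0$.

Both of our data plane policies maintain a list of $M$ *entries* with values $x_1\ge\dots\ge x_M$. Each entry has a fixed value and its own slot. It either represents the object in that slot or is a *placeholder*, in which case the slot is empty. Initially all entries are placeholders of value zero.

An update with value $v>x_M$ inserts an entry at position $p=\min\{i:x_i<v\}$ and deletes the entry that was at some position $e\ge p$. Consequently, no $x_i$ ever decreases, and no surviving entry moves to an earlier position. We write $S_m=x_1+\dots+x_m$.

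### 5.1 Peak Cost

The first policy ends a long chain of migrations by evicting an object from the middle of the cache.

**Algorithm 2 (Truncated Cascade).** Suppose an event raises the rounded score of $k$ to $v>x_M$. Ignore all other events.

1. Let $f$ be the position of the entry of $k$, or $M$ if it has none. Put $e=\min\{f,Kp\}$.
2. Delete entry $e$, and insert an entry of value $v$ for $k$ at position $p$. If the old entry of $k$ survives, it becomes a placeholder.
3. Each block meeting $[p,e]$ gains one entry and loses one. Give the gained entry the slot of the lost one.

**Theorem 3 (Peak Bound).** *In the data plane, Algorithm 2 is ε-optimal and makes at most $2z(2+\log K)=O(\varepsilon^{-1/2}\log(1/\varepsilon))$ writes per event.*

The proof is in Appendix B.

### 5.2 Average Cost

To remove the logarithm, we group entries by their values. The list is partitioned into intervals called *buckets*, starting with a single bucket. The entries of a bucket occupy, in some order, the slots numbered by its positions.

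For an interval $G$ of the list, let $h(G)$ be its largest value minus its smallest. Let $S(G)$ be the total value of $G$ and all earlier entries. The *load* of $G$ is $|G|h(G)/S(G)$, with $0/0=0$.

**Algorithm 3 (Adaptive Buckets).** Suppose an event raises the score of $k$ to $v>x_M$. Ignore all other events.

1. If $k$ has an entry of value greater than $\eta v$, let $e$ be its position and call the event a *promotion*. Otherwise call it a *birth*. At a birth, any old entry of $k$ becomes a placeholder, and $e$ is the first position with $x_e\le\eta v$, or $M$ if there is none.
2. Insert an entry of value $v$ for $k$. If its two neighbors share a bucket, it joins that bucket. Otherwise it forms a new one. Then delete the entry that was at position $e$.
3. Restore the slot assignment. The new entry needs one move. Each old bucket contained in $[p,e-1]$ needs one move, from its first slot to the slot after its last. The bucket of the deleted entry needs at most one.
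4. If a bucket has load above $\eta$, sort its slots and split it into singletons.
5. While two adjacent buckets have a union of load at most $\eta/2$, merge them. This needs no writes.

**Theorem 4 (Average Bound).** *In the data plane, Algorithm 3 maintains $P_m\ge(1-\varepsilon)T_m$ for every $m\le M$. It is therefore ε-optimal for all nonincreasing rates simultaneously. In the first $n$ events it makes at most*

$$n\big(42\eta^{-1/2}+2\log(1/\eta)+7\big)=O(n\varepsilon^{-1/2})$$

*writes.*

The proof is in Appendix C. Its main point is that an update which passes a bucket adds value above it, so the buckets there can become coarser. Long cascades therefore cannot recur too often.

## 6 Lower Bounds

When new objects arrive at the top, the ranks of older objects drift across tier boundaries. Each crossing forces either a write or a loss.

**Theorem 5 (Lower Bounds).** *The following hold for every ε-optimal policy, even one that is randomized, knows the sequence in advance, and may fetch any object.*

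*(a) If $2\le J\le1/(12\sqrt\varepsilon)$, some cache with $J$ tiers and some sequence of score increases force a long-run average of at least $J/4$ expected writes per event.*

*(b) If $J=Aq$ for integers $A\ge1$ and $q$ with $4^A\le q\le1/(28\sqrt\varepsilon)$, some cache with $J$ tiers and some sequence of score increases force at least $J/4$ expected writes at one event.*

*(c) For the cache in (b), some sequence of increases and decreases forces a long-run average of at least $J/8$ expected writes per event.*

The proof is in Appendix D. The instance in (b) has $A$ scales that contribute equally to the benefit, and a short burst of arrivals disturbs all of them.

*Proof of Theorem 1.* An event moves one object within the sorted order. Each tier of the sorted placement therefore gains at most one object, so exact sorting costs at most $J$ writes. When a score rises, only that object can enter the cache, so this policy is also valid in the data plane. Together with Theorems 2–4, this gives the upper bounds.

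Every cost is at least $1/2$, since the first object with positive score must be written with probability at least $1-\varepsilon$. Combining this with (a), applied to $\min\{J,\lfloor1/(12\sqrt\varepsilon)\rfloor\}$ tiers when that number is at least two, gives $\Omega(\min\{J,\varepsilon^{-1/2}\})$ in all four cases.

Put $q=\lfloor1/(28\sqrt\varepsilon)\rfloor$. If $q<4$ or $J<q$, this bound already matches the table. Otherwise apply (b) and (c) with $A=\min\{\lfloor J/q\rfloor,\lfloor\log_4q\rfloor\}$. $\square$

## 7 Conclusion and Future Work

We determined, up to constants, the number of writes needed to track the best placement in a multi-tiered cache. With sufficiently many tiers, it grows as $\varepsilon^{-1/2}\log(1/\varepsilon)$ in three of our four cases. The logarithm disappears when scores only rise and the budget is an average. With few tiers, exact sorting is already order-optimal in the worst case.

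Our constants are not optimized, and the guarantees concern placement at one node rather than network delay. Two natural extensions remain open: objects of unequal size, and tight bounds when write costs differ widely between tiers.

## A Proof of Theorem 2

**Feasibility.** For slot $i$ in range $\ell$, define $F_c(i)=\sum_{c'\ge c}(n_{c'}-\tau_\ell)^+$. Then $y_i\ge\beta^c$ exactly when $i\le F_c(i)$. Since $F_c$ is nonincreasing in $i$, so are the targets.

If $i$ and $i'$ are the first and last slots with target $\beta^c$, then

$$F_{c+1}(i)<i\le i'\le F_c(i')\le F_c(i)\le F_{c+1}(i)+n_c .$$

Thus at most $n_c$ slots have this target, and every deficit can be filled.

**Writes.** Suppose one count $n_c$ changes between $n$ and $n+1$. The list $Y_\ell$ changes only if $\tau_\ell\le n$, which means $2^\ell<K(n+1)$. In that case one entry is inserted or deleted, at a position that we may take to be at least $n+1-\tau_\ell$. This affects range $\ell$ only if $n+1-\tau_\ell<2^{\ell+1}$. Every affected range therefore satisfies

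$$(n+1)/3<2^\ell<K(n+1),$$

and there are at most $1+\log3K$ such ranges.

One insertion or deletion changes the multiset in any fixed interval of a list by at most one exchange. An event changes at most two counts, and removing its object creates at most one further deficit. The bound on writes follows.

**Benefit.** Fix $m\le M$. Let $\bar n_c$ count the objects of rounded score $\beta^c$ among the $m$ best. Put

$$N_c=\sum_{c'\ge c}\bar n_{c'},\qquad I_c=|\{i\le m:y_i\ge\beta^c\}|.$$

Suppose $I_c<N_c$. The slot $i=I_c+1\le m$ has $y_i<\beta^c$, so $F_c(i)\le I_c$. Its range has $\tau_\ell\le i/K\le N_c/K$. Hence

$$N_c-I_c\le\sum_{c'\ge c}\min\{\bar n_{c'},N_c/K\}\le\sum_{c'\ge c}\sqrt{\bar n_{c'}N_c/K}.$$

This inequality is trivial when $I_c\ge N_c$.

Since $\beta^c-\beta^{c-1}=\eta\beta^c$, we have $\tilde T_m=\sum_c\eta\beta^cN_c=\sum_c\beta^c\bar n_c$ and $\sum_{i\le m}y_i=\sum_c\eta\beta^cI_c$. By Cauchy–Schwarz and (2),

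$$\tilde T_m-\sum_{i\le m}y_i\le\sqrt{\frac\eta K}\sum_{d\ge0}\beta^{-d/2}\sum_c\sqrt{\eta\beta^cN_c}\,\sqrt{\beta^{c+d}\bar n_{c+d}}\le\frac{2\tilde T_m}{\sqrt{\eta K}}\le\eta\tilde T_m .$$

Lemma 1 and (1) now give $B\ge(1-\eta)^3\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. $\square$

## B Proof of Theorem 3

The interval $[p,Kp]$ meets at most $2+\log K$ ranges, which gives the bound on writes. Only $k$ and cached objects are written. The slot of every entry always lies in the block of its position.

Fix a time and $m\le M$. Let $x_i$ denote the values at this time, with $x_i=0$ for $i>M$. Call an update *truncated* if $e=Kp<f$. Let $Z_m$ be the total value deleted so far by truncated updates with $Kp\le2m$.

**Bounding $Z_m$.** An update at position $p$ strictly raises the value at that position to $v$. The values inserted at $p$ are therefore distinct powers of $\beta$, each at most $x_p$. A truncated update deletes a value at most $\min\{v,x_{Kp}\}\le\sqrt{vx_{Kp}}$.

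We have $\sum_{p\le2m/K}x_p\le S_m$ and $\sum_{p\le2m/K}x_{Kp}\le S_{2m}/K\le2S_m/K$. By (2) and Cauchy–Schwarz,

$$Z_m\le\frac2\eta\sum_{p\le2m/K}\sqrt{x_px_{Kp}}\le\frac2\eta\sqrt{\frac2K}\,S_m\le\eta S_m .$$

**Evicted objects.** Consider an object whose rounded score $\tilde V^k$ exceeds $x_m$. It received an entry when its rounded score last changed. If that entry was later deleted at position $e$, then $x_e\ge\tilde V^k>x_m$, so $e<m\le M$. That update belonged to another object, so it was truncated and is counted in $Z_m$. Therefore

$$\tilde T_m\le mx_m+\sum_k(\tilde V^k-x_m)^+\le S_m+Z_m\le(1+\eta)S_m .$$

**Placeholders.** A placeholder of positive value is created by a truncated update. Its value is at most the value deleted by that update, and its position remains greater than $Kp$. If it occupies one of the first $m$ slots, its position is less than $2m$, because slot and position lie in the same range. The placeholders in these slots thus have total value at most $Z_m$.

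Apply Lemma 1 to all entries, and use (1) to subtract the placeholders:

$$B\ge(1-2\eta)\sum_j\Delta_jS_{m_j}\ge\frac{(1-2\eta)(1-\eta)}{1+\eta}\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.\qquad\square$$

## C Proof of Theorem 4

After every event, each bucket has load at most $\eta$, and each union of two adjacent buckets has load greater than $\eta/2$.

**Lineages.** A birth starts a *lineage*, and a promotion continues the lineage of the entry it replaces. The value of a lineage is that of its latest entry. A lineage is *lost* if a birth deleted that entry. Let $W(\theta)$ be the total value of all lineages, lost or not, whose value exceeds $\theta$.

Let $\theta\ge x_M$. A lost lineage of value $u>\theta$ was not deleted from the last position, since $x_M$ never decreases. It was therefore deleted by a birth with $v\ge u/\eta$. The lineage started by that birth contributes at least $v$ to $W(\theta)$, and each birth deletes one entry. Hence the lost lineages above $\theta$ have total value at most $\eta W(\theta)$, and

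$$\sum_{i:\,x_i>\theta}x_i\ge(1-\eta)W(\theta)\ge W(\theta)/2.\tag{3}$$

**Benefit.** Fix $m\le M$ and take $\theta=x_m$, so that $W(\theta)\le2S_m$. Every object with score above $\theta$ has its own lineage with that value. Thus

$$T_m\le m\theta+\sum_k(V^k-\theta)^+\le S_m+\eta W(\theta)\le(1+2\eta)S_m .$$

Let $m$ be the $s$-th position of its bucket $G$. The total value of the entries in the first $m$ slots falls short of $S_m$ by at most

$$s\,h(G)\le\eta\frac{s}{|G|}S(G)\le\eta S_m .$$

It remains to subtract the placeholders in these slots. Those created by births with $v\le\theta$ have total value at most $m\eta\theta\le\eta S_m$. Those created by births with $v>\theta$ have total value at most $\eta W(\theta)\le2\eta S_m$. Therefore

$$P_m\ge(1-4\eta)S_m\ge(1-6\eta)T_m=(1-\varepsilon)T_m .$$

**Writes for sorting.** Every bucket has load at most $\eta/2$ when it is created, where a merge creates a new bucket. An update never increases $h(G)$. It never decreases $S(G)$, because the inserted entry precedes the deleted one and has larger value. So the load can grow only when the size grows from some $s$ to $s+1$, and then by a factor of at most $(s+1)/s$.

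Suppose a bucket is sorted at size $s$, after $I<s$ such growth steps. The $i$-th last step began at size at least $s-i$. The load has therefore grown by a factor of at most $s/(s-I)$. It has more than doubled, so $I>s/2$. This conclusion is immediate if $I\ge s$.

Each event is a growth step for at most one bucket. Step 4 thus makes at most $2n$ writes in total.

**Writes for shifting.** At an update with value $v$, group the old buckets contained in $[p,e-1]$ into consecutive pairs, leaving at most one over. All their values lie in $(\eta v,v)$. Call a pair *narrow* if its values lie in one *octave* $[2^a,2^{a+1})$. At most $1+\log(1/\eta)$ pairs are not narrow. If $Q$ is the total number of narrow pairs in the first $n$ events, step 3 makes at most

$$n\big(5+2\log(1/\eta)\big)+2Q$$

writes. It suffices to prove $Q\le21n/\sqrt\eta$.

Let $v_t$ be the value inserted by update $t$, and let $n_a$ count the updates whose value lies in octave $a$. Say that $t$ *crosses* $\theta$ if $v_t>\theta$ and $t$ is either a birth or a promotion from a value at most $\theta$. Each lineage crosses $\theta$ at most once. For $\theta$ in octave $a$, put

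$$\sigma_t(\theta)=2^a+\sum_{t'<t:\ t'\text{ crosses }\theta}v_{t'} .$$

At the first crossing of $\theta$, we have $\sigma_t(\theta)=2^a$. At a later crossing, suppose the preceding one was the $i$-th crossing with value in octave $b$. Then $\sigma_t(\theta)\ge i2^b$. So whenever $n_a\ge1$,

$$\sum_{t\text{ crosses }\theta}\sigma_t(\theta)^{-1/2}\le2^{-a/2}+\sum_{b\ge a}\sum_{i=1}^{n_b}(i2^b)^{-1/2}\le\Gamma_a,\qquad \Gamma_a:=3\sum_{b\ge a}\sqrt{n_b2^{-b}}.\tag{4}$$

Let $G$ be the union of a narrow pair in octave $a$, just before update $t$. Let $\theta$ lie in $[\min G,\max G]$, the interval spanned by its values. Then $t$ crosses $\theta$, and $\theta\ge x_M$. The sum $S(G)$ includes every entry with value above $\theta$, as well as the last entry of $G$. By (3),

$$S(G)\ge2^a+W(\theta)/2\ge\sigma_t(\theta)/2 .$$

The load of $G$ exceeds $\eta/2$. For any $\lambda>0$, the arithmetic–geometric mean inequality therefore gives

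$$\sqrt\eta<\frac{\lambda|G|+h(G)/\lambda}{\sqrt{2S(G)}}\le\lambda\sum_{x\in G}\sigma_t(x)^{-1/2}+\frac1\lambda\int_{\min G}^{\max G}\sigma_t(\theta)^{-1/2}\,d\theta .$$

Sum this over all updates and all narrow pairs in octave $a$. At most $n_a$ entries ever have values in this octave. At one update, the pairs are disjoint and their value intervals have disjoint interiors. By (4), the sum of the right sides is at most $\Gamma_a(\lambda n_a+2^a/\lambda)$.

Choose $\lambda=\sqrt{2^a/n_a}$ and sum over the octaves with $n_a\ge1$. By Cauchy–Schwarz,

$$Q\sqrt\eta\le6\sum_{d\ge0}2^{-d/2}\sum_a\sqrt{n_an_{a+d}}\le\frac{6n}{1-2^{-1/2}}<21n.\qquad\square$$

## D Proof of Theorem 5

In our instances all positive scores are distinct, and we consider only objects with positive score. An object is *misplaced at $j$* if exactly one of the following holds: its rank is at most $m_j$, or it is cached in one of the tiers $1,\dots,j$. Its *charge* after event $t$ is

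$$\gamma_t(k)=\sum_{j:\ k\text{ misplaced at }j}\Delta_j\,|V^k-\theta_{m_j}| .$$

For $m=m_j$, the quantity $T_m-m\theta_m$ is the sum of $V^k-\theta_m$ over objects of rank at most $m$. The quantity $P_m-m\theta_m$ is at most the corresponding sum over objects in the first $m$ slots. Subtracting and using (1) gives $\sum_k\gamma_t(k)\le\mathrm{OPT}(t)-B(t)$. Hence

$$\mathbb E\sum_k\gamma_t(k)\le\varepsilon\,\mathrm{OPT}(t).\tag{5}$$

Suppose tiers $j$ and $j+1$ both have capacity $4D$, and $\Delta_j=\Delta_{j+1}$. A *window* of object $k$ at $j$ is a run of $4D$ consecutive events after which its rank is successively $m_j-2D+1,\dots,m_j+2D$. The window is *idle* if $k$ is not written during it. Windows of one object at different tiers are disjoint. Let $g_t$ be the least gap $\theta_b-\theta_{b+1}$ after event $t$, over pairs $b,b+1$ of slot numbers in these two tiers.

**Lemma 2.** *An idle window contains $D$ events at which $\gamma_t(k)\ge\Delta_jDg_t$.*

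*Proof.* Consider the event after which $k$ has rank $m_j$. If $k$ is then in a tier beyond $j$, it has been there since the window began. At the first $D$ events it is misplaced at $j$, with $V^k-\theta_{m_j}\ge Dg_t$.

Otherwise, at each of the last $D$ events, $k$ is either in one of the tiers $1,\dots,j$ or uncached. In the first case it is misplaced at $j$, with $\theta_{m_j}-V^k\ge Dg_t$. In the second it is misplaced at $j+1$, with $V^k-\theta_{m_{j+1}}\ge Dg_t$. $\square$

**Part (a).** Take $L_j=4$ and $r_j=J+1-j$, so that $D=\Delta_j=1$ and $M=4J$. Event $t$ introduces a new object of score $v_t=2^{t/M}$. Then $\mathrm{OPT}(t)\le2J(J+1)v_t\le3J^2v_t$. For $t\ge M$,

$$g_t\ge\tfrac12(2^{1/M}-1)v_t\ge v_t/(12J).$$

Each object introduced between events $M$ and $n-M$ has $J-1$ windows within the first $n$ events. Divide (5) by $v_t$, sum over $t\le n$, and apply Lemma 2. The expected number of these windows that are idle is at most $36\varepsilon J^3n\le Jn/4$.

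Every other window contains a distinct write. The long-run average is therefore at least $J-1-J/4\ge J/4$.

**Part (b).** Form groups $a=1,\dots,A$ of tiers, from fastest to slowest. Group $a$ has $q$ tiers, each with capacity $4^a$ and $\Delta_j=2^{-a}$. Its rates are at most $2q2^{-a}$.

Let $a(b)$ be the group of slot $b$, and put $a(b)=1$ for $b\le0$. Define

$$u_{M+1}=0,\qquad u_b=u_{b+1}+8^{-a(b)}\quad(b\le M).$$

First introduce objects with scores $u_M,\dots,u_1$. Then introduce a *burst* of $2q$ objects with scores $u_0,u_{-1},\dots,u_{1-2q}$.

After $s$ events of the burst, $\theta_b=u_{b-s}$. For $b$ in group $a$, the gap $\theta_b-\theta_{b+1}$ is therefore at least $8^{-a}$. Every group has more than $2q$ slots, so also

$$\theta_b\le u_b+2q\,8^{-\max\{a-1,1\}}\le2q2^{-a}+q2^{-a}.$$

Throughout the burst, it follows that

$$\mathrm{OPT}(t)\le\sum_{a=1}^A(q4^a)(2q2^{-a})(3q2^{-a})=6Aq^3 .$$

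There are $A(q-1)$ tiers $j$ that share a group with tier $j+1$. For each of them, a window begins at each of the first $q$ events of the burst. It ends within the burst, because its length is $4^a\le q$. Since $q\ge4$, this gives at least $\tfrac34Aq^2$ windows.

By Lemma 2 with $D=4^{a-1}$, an idle window has total charge at least $D^2\,2^{-a}8^{-a}=1/16$. By (5), the expected number of idle windows is at most

$$16\cdot2q\cdot6\varepsilon Aq^3=192\varepsilon Aq^4\le\tfrac14Aq^2 .$$

The burst therefore contains at least $Aq^2/2$ writes in expectation. One of its $2q$ events has at least $Aq/4=J/4$.

**Part (c).** After the burst, reset its $2q$ objects to zero, and repeat the burst with new objects. The argument for (b) applies to every repetition, since it assumed nothing about the placement before the burst. Each round has $4q$ events and at least $Aq^2/2$ expected writes. The long-run average is at least $Aq/8=J/8$. $\square$
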